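# The Critical Drift Rate for Incomplete Learning under Certainty-Equivalence Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a decision maker who repeatedly estimates a sensitivity parameter by least squares and acts as if the estimate were exact. Keskin and Zeevi (2018) proved that the estimates can converge to an uninformative value when the parameter is constant or suitably bounded, and that a slow drift away from this value can make such a failure unlikely. We determine how much drift makes it impossible. In the linear-Gaussian model, we give a necessary and sufficient condition for incomplete learning that applies to every parameter sequence eventually separated from the uninformative value on one side. The critical drift is exponential: in the numerical setting of Keskin and Zeevi, a geometrically growing parameter must gain about 28% per period. We extend the threshold to general noise and, in part, to generalized linear models. We also show that incomplete learning persists whenever the noise has a moment of order 3/2, and that this order cannot be lowered.

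**Keywords:** Certainty equivalence, incomplete learning, changing environments, Lyapunov exponent, heavy tails.

## 1 Introduction

### 1.1 Background and overview of contribution

**Background and motivation.** A certainty-equivalence policy produces its own data. If some estimate $\zeta$ prescribes a control at which the response does not depend on the unknown parameter, then estimates near $\zeta$ produce data that can barely correct them. Keskin and Zeevi (2018), hereafter KZ, showed that the estimates converge to $\zeta$ with positive probability. They proved this for constant parameters (their Theorems 1 and 4) and for bounded parameter sequences that eventually stay away from $\zeta$ on one side (their Theorem 2).

KZ then asked whether a changing environment can remove the problem. They showed that a drift of at least $\sqrt{\kappa\log t}$ away from $\zeta$ makes the failure probability small when $\kappa$ is large (their Proposition 3). This leaves open when the probability is zero.

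**Overview of main results.** We attach to each parameter sequence $\boldsymbol\theta$ an explicit exponential rate $\rho(\boldsymbol\theta)$, and to the noise and the policy an explicit constant $\lambda^*$.

Our main result is that, in the linear-Gaussian model, learning stalls with positive probability *if and only if* $\rho(\boldsymbol\theta)<\lambda^*$ (Theorem 1 and Corollary 1). The sequence need not be bounded, monotone, or slowly varying, and the critical case is included. Theorems 1 and 2 of KZ are instances with $\rho=0$. So is every polynomial drift, which therefore never eliminates incomplete learning.

Next, we show that $\lambda^*>0$ whenever the noise has a moment of order $3/2$. We also exhibit a noise law, with all lower moments finite, under which incomplete learning does not occur even for a constant parameter (Theorem 2). With finite variance, any drift fast enough to prevent incomplete learning is too fast to be tracked accurately (Corollary 2). Theorem 3 treats nonlinear responses.

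**Conventions and organization of the paper.** Results of KZ are numbered as in their version of November 17, 2017. Section 2 sets up the problem, and §3 computes $\rho$ in examples. Linear and nonlinear models are treated in §4 and §5, and §6 describes the limits of the analysis. Proofs are collected in the appendices.

### 1.2 Origins of the problem and related literature

Incomplete learning goes back to Rothschild (1974). Lai and Robbins (1982) and den Boer and Zwart (2014) showed that iterated least squares can be trapped at the boundary of the control set, whereas the trap found by KZ is interior. Slivkins, Xu and Zuo (2025) characterized the failure of greedy policies in structured bandits. Kaji, Kandori and Yamamoto (2026) studied Gaussian regression with unknown intercept and slope. They proved that smooth Bayesian rules fail almost surely at almost every parameter satisfying a transversality condition. Apart from KZ, these studies concern a fixed parameter. We know of no earlier necessary and sufficient condition for a changing one.

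Our starting point is the familiar principle that multiplicative noise stabilizes an equilibrium when the expected logarithm of the multiplier is negative. See Athreya and Dai (2000) for random logistic maps and Appleby, Berkolaiko and Rodkina (2009) for stochastic difference equations. Kaji et al. (2026) also identify a contracting feedback between actions and information. Maynard-Zhang et al. (2026) analyze certainty equivalence under bilinear observations through a multiplicative recursion and its logarithmic drift.

The difficulty here is that the nonlinear term has an arbitrary unbounded coefficient, while the contraction rate is itself random. Our converse argument borrows the device of selecting good starting times from Pliss (1972).

## 2 Problem Formulation

### 2.1 The model and preliminaries

**Observations and controls.** Responses are generated by
$$y_t=g(\theta_tx_t)+\epsilon_t,\qquad t=1,2,\ldots,$$
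where $\boldsymbol\theta=\{\theta_t\}$ is a deterministic real sequence. The link $g$ is twice continuously differentiable, with $0<\tilde\ell\le g'\le\tilde L$. The *linear model* is the case $g(z)=z$. The $\epsilon_t$ are i.i.d. and integrable, with mean zero, a bounded density, and support $\mathbb R$. Let $\mathcal F_t=\sigma(\epsilon_1,\ldots,\epsilon_t)$.

The policy starts from a deterministic $x_1\ne0$ and sets
$$\hat\theta_{t+1}\in\arg\min_{\vartheta\in\mathbb R}S_t(\vartheta),\qquad S_t(\vartheta)=\sum_{i\le t}\big(y_i-g(\vartheta x_i)\big)^2,\qquad x_{t+1}=\psi(\hat\theta_{t+1}),$$
with ties broken measurably. The control function $\psi$ is differentiable, with $0<\ell\le\psi'\le L$. The uninformative estimate is $\zeta=\psi^{-1}(0)$.

**Incomplete learning.** Following KZ, learning is *incomplete* if $\mathbb P\{\hat\theta_t\to\zeta\}>0$ although $\theta_t\not\to\zeta$. Let $J_t=\sum_{i\le t}x_i^2$. We say that learning *stalls* on the event $\{J_\infty<\infty\}$. We call $\boldsymbol\theta$ *one-sided* if $\liminf\theta_t>\zeta$ or $\limsup\theta_t<\zeta$. The following is a routine extension of Proposition 1 of KZ.

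**Proposition 1 (stalling and incomplete learning)** *On $\{J_\infty<\infty\}$ we have $\hat\theta_t\to\zeta$. If $\mathbb E\epsilon_1^2<\infty$ and $\boldsymbol\theta$ is one-sided, the two events coincide almost surely.*

### 2.2 The contraction rate and the drift rate

Put
$$\tilde y_t=y_t-g(\zeta x_t),\qquad w_t=g(\theta_tx_t)-g(\zeta x_t),\qquad N_t=-\tfrac12S_t'(\zeta)=\sum_{i\le t}g'(\zeta x_i)x_i\tilde y_i .$$
If $x_t\neq0$, then given $\mathcal F_{t-1}$ the score $N_t$ has a density with support $\mathbb R$. If $N_t\ne0$, then $x_{t+1}\ne0$. So almost surely no $x_t$ or $N_t$ with $t\ge1$ vanishes, and for $t\ge2$,
$$N_t=m_tN_{t-1},\qquad m_t=1+s_t(\epsilon_t+w_t),\qquad s_t=\frac{g'(\zeta x_t)x_t}{N_{t-1}}.\tag{2.1}$$
Both $s_t$ and $w_t$ are $\mathcal F_{t-1}$-measurable. With $D_t=\log|\theta_t-\zeta|\in[-\infty,\infty)$,
$$(\tilde\ell/\tilde L)\,e^{D_t}|s_tN_{t-1}|\le|w_t|\le(\tilde L/\tilde\ell)\,e^{D_t}|s_tN_{t-1}|.\tag{2.2}$$

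**Definition (critical rate)** *Let*
$$\lambda(s)=-\mathbb E\log|1+s\epsilon_1|,\qquad \bar s=\frac{\psi'(\zeta)g'(0)}{g'(\zeta x_1)^2x_1^2},\qquad \lambda^*=\sup_{0<s<\bar s}\lambda(s).\tag{2.3}$$

**Definition (drift rate)** *With the supremum taken over all $k\ge1$ and all integer tuples, let*
$$\rho(\boldsymbol\theta)=\lim_{n\to\infty}\ \sup_{n\le t_1<\cdots<t_k}\ \frac{\sum_{i=1}^k2^{-i}D_{t_i}^+}{\sum_{i=1}^k2^{-i}t_i+2^{-k}t_k}\ \in[0,\infty].\tag{2.4}$$

To interpret these definitions, suppose that $s_t\approx s$. While $w_t$ is small, $|N_t|$ contracts at the exponential rate $\lambda(s)$. When $w_t$ is large, (2.1) instead squares $N_{t-1}$ and multiplies it by a quantity of order $e^{D_t}$. Repeated squaring accounts for the weights $2^{-i}$. The next lemma says that $\rho$ is the contraction rate needed to withstand it.

**Lemma 1 (recursive form of the drift rate)** *Consider the system*
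$$a_t\ge0,\qquad a_{t+1}\le a_t+\nu-(D_t-a_t)^+.\tag{2.5}$$
*If $\nu>\rho(\boldsymbol\theta)$, it has a solution on $t\ge1$. If it has a solution for all large $t$, then $\rho(\boldsymbol\theta)\le\nu$.*

## 3 Illustrative Examples of the Drift Rate

**Proposition 2 (comparison with the growth rate)** *Let $\bar\rho=\limsup_tD_t^+/t$. Then $\bar\rho/2\le\rho(\boldsymbol\theta)\le\bar\rho$. If $|\theta_t-\zeta|$ is eventually nondecreasing, then $\rho(\boldsymbol\theta)=\bar\rho$.*

**Example 1: Subexponential environments.** If $|\theta_t|\le e^{o(t)}$, then $\rho=0$. This covers all seven numbered examples of KZ, including almost every path of their random walk.

**Example 2: Geometric drift.** If $\theta_t=\zeta+e^{rt}$ with $r>0$, then $\rho=r$.

**Example 3: Rare spikes.** Let $\theta_t=\zeta+e^{rt}$ when $t$ is a factorial, and $\theta_t=\zeta+1$ otherwise. For $\nu>r/2$, setting $a_t=\nu(t-1-(j-1)!)$ on $(j-1)!<t\le j!$ solves (2.5) for large $t$. Hence $\rho=r/2$. Thus the growth rate $\bar\rho$ alone does not determine $\rho$.

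## 4 The Linear Model

Here $N_t=J_t(\hat\theta_{t+1}-\zeta)$ and $\bar s=\psi'(\zeta)/x_1^2$. Therefore
$$N_t\to0\quad\text{and}\quad s_t\to s_\infty=\psi'(\zeta)/J_\infty\in(0,\bar s)\qquad\text{on }\{J_\infty<\infty\}.\tag{4.1}$$

### 4.1 Incomplete learning in arbitrary environments

**Theorem 1 (critical drift rate)** *In the linear model, let $\boldsymbol\theta$ be any real sequence.*

(i) *If $\rho(\boldsymbol\theta)<\lambda^*$, then $\mathbb P\{J_\infty<\infty\}>0$, and hence $\mathbb P\{\hat\theta_t\to\zeta\}>0$.*

(ii) *If $\rho(\boldsymbol\theta)>\lambda^*$, then $\mathbb P\{J_\infty<\infty\}=0$.*

(iii) *If $\rho(\boldsymbol\theta)=\lambda^*$ and the supremum in (2.3) is attained at no more than countably many points, then $\mathbb P\{J_\infty<\infty\}=0$.*

For part (i), early observations can leave the policy very close to $\zeta$ with an amount of information that makes the contraction nearly as fast as possible. For part (ii), we show that on stalled paths the parameter is felt only during a set of periods of density zero. This forces $\rho\le\lambda(s_\infty)$. For part (iii), we show that $J_\infty$ has no finite atoms, whatever the environment.

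**Corollary 1 (the linear-Gaussian model)** *In the linear model, let $\epsilon_t\sim\mathrm{Normal}(0,\sigma^2)$, and let $Z$ be standard normal. Let $\mu_0$ be the unique positive root of $\mu\int_0^\mu e^{z^2/2}dz=e^{\mu^2/2}$. Then*
$$\lambda^*=-\mathbb E\log|1+vZ|>0,\qquad v=\min\{\sigma\psi'(\zeta)/x_1^2,\ 1/\mu_0\}.$$
*For every $\boldsymbol\theta$, learning stalls with positive probability if and only if $\rho(\boldsymbol\theta)<\lambda^*$. For every one-sided $\boldsymbol\theta$,*
$$\mathbb P\{\hat\theta_t\to\zeta\}>0\iff\rho(\boldsymbol\theta)<\lambda^*.$$

**Numerical illustration.** We have $1/\mu_0\approx0.765$. Examples 1–5 of KZ use $\sigma=3$, $x_1=1$ and $\psi(\theta)=\theta-1$, so $\lambda^*\approx0.245$. In that setting, $\theta_t=1+q^t$ with $q\ge1$ exhibits incomplete learning exactly when $q<e^{\lambda^*}\approx1.278$. This is consistent with Proposition 3 of KZ: under their sub-logarithmic drift, the failure probability is small but positive.

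**Remark 1 (random environments)** Theorem 1 applies, by conditioning, to any random $\boldsymbol\theta$ independent of the noise.

### 4.2 Incomplete learning under heavy-tailed noise

The incomplete learning results of KZ assume finite variance. The moment that matters is of lower order.

**Theorem 2 (critical moment)** *Consider the linear model.*

(i) *If $\mathbb E|\epsilon_1|^{3/2}<\infty$, then $\lambda^*>0$ for every value of $\bar s$. In particular, $\mathbb P\{\hat\theta_t\to\zeta\}>0$ in every subexponential environment.*

(ii) *Let $\epsilon_1$ have the stable law with $\mathbb Ee^{i\xi\epsilon_1}=\exp\{(i\xi)^{3/2}\}$, using the principal branch. This law satisfies the assumptions of §2 and has all absolute moments of order $p\in(0,3/2)$. Then $\mathbb P\{J_\infty<\infty\}=0$ for every $\boldsymbol\theta$. Moreover, $\mathbb P\{\hat\theta_t\to\zeta\}=0$ for every one-sided $\boldsymbol\theta$, including every constant $\theta\neq\zeta$.*

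### 4.3 Consequences for accuracy

KZ measure inaccuracy by $\Delta_t=|1-\hat\theta_t/\theta_t|$. No choice of drift makes it vanish almost surely.

**Corollary 2 (no almost sure accuracy)** *In the linear model, suppose that $\mathbb E\epsilon_1^2<\infty$, that $\theta_t\ne0$ for all $t$, and that $\theta_t\not\to\zeta$. Then either learning is incomplete, or $\limsup\Delta_t\ge1-e^{-\lambda^*}>0$ almost surely. In both cases $\mathbb P\{\Delta_t\to0\}<1$.*

## 5 Incomplete Learning in Nonlinear Models

For a general link, $S_t$ may have several local minima, and its curvature need not increase with $t$. The limit of $s_t$ is then not known to lie below $\bar s$. Let $\lambda^{**}=\sup_{s>0}\lambda(s)$.

**Theorem 3 (critical drift with nonlinear response)** *In the model of §2, let $\boldsymbol\theta$ be any real sequence.*

(i) *If $\rho(\boldsymbol\theta)<\lambda^*$, then $\mathbb P\{J_\infty<\infty\}>0$.*

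(ii) *If $\rho(\boldsymbol\theta)>\lambda^{**}$, then $\mathbb P\{J_\infty<\infty\}=0$.*

By Theorem 2(i), the first part covers all subexponential environments when $\mathbb E|\epsilon_1|^{3/2}<\infty$. For Gaussian noise with $\sigma\bar s\ge1/\mu_0$, we have $\lambda^*=\lambda^{**}$, so the threshold is exact. This includes Example 6 of KZ, where $\sigma\bar s\ge8$.

## 6 Concluding Remarks

**Comparison of assumptions.** Theorem 3 allows drift and infinite variance, and it does not require the estimating equation to have a unique root. Unlike Theorem 4 of KZ, it assumes a bounded noise density and a second derivative of the link.

**Remaining questions.** The range $\lambda^*\le\rho\le\lambda^{**}$ is unresolved for nonlinear links. For sequences that are not one-sided, our converse excludes stalling but not convergence to $\zeta$ with $J_\infty=\infty$. We also do not estimate the size of the failure probability.

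## Appendix A: Proofs of the Results in §§2–3

Throughout the appendices we use Lévy's zero-one law, the conditional Borel–Cantelli lemma, and the martingale strong law (Williams 1991, chaps. 12 and 14). The last states that a locally square-integrable martingale with predictable variation $U_t$ almost surely converges on $\{U_\infty<\infty\}$ and is $o(U_t)$ on $\{U_\infty=\infty\}$. The letters $c$ and $C$ denote positive constants that do not depend on $t$.

**Proof of Proposition 1.** If $J_\infty<\infty$, then $x_t\to0$, so $\hat\theta_t\to\zeta$.

Conversely, consider the event where $\hat\theta_t\to\zeta$ and $J_\infty=\infty$. There $x_t$ is bounded, so the martingale strong law gives
$$\sum_{i\le t}g'(\zeta x_i)x_i\epsilon_i=o(J_t),\qquad \sum_{i\le t}x_i^2|\epsilon_i|=O(J_t).$$
As $g'$ is locally Lipschitz, it follows that $\sum_{i\le t}g'(\hat\theta_{t+1}x_i)x_i\epsilon_i=o(J_t)$. The equation $S_t'(\hat\theta_{t+1})=0$ now yields
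$$\sum_{i\le t}\big[g(\theta_ix_i)-g(\hat\theta_{t+1}x_i)\big]x_i\,g'(\hat\theta_{t+1}x_i)=o(J_t).$$
If $\theta_i\ge\zeta+\kappa$ eventually, with $\kappa>0$, the left side is at least $\tilde\ell^2\kappa J_t/2-O(1)$. So the event is null. The other side is symmetric. ■

**Proof of Lemma 1.** Since $a_t\ge0$, we may replace $D_t$ by $D_t^+$. With $b_t=a_t-\nu t$ and $e_t=D_t^+-\nu t$, system (2.5) reads
$$b_t\ge-\nu t,\qquad b_{t+1}\le\min\{b_t,\,2b_t-e_t\}.$$

Let $\nu>\rho$, and choose $n$ for which the supremum in (2.4) is at most $\nu$. Then $\sum_i2^{-i}e_{t_i}\le2^{-k}\nu t_k$ for every tuple with $t_1\ge n$. Run the recursion with equality from $b_n=0$. By induction, $b_t$ is the minimum of $0$ and the numbers $-2^k\sum_i2^{-i}e_{t_i}$ over $n\le t_1<\cdots<t_k<t$. Thus $b_t\ge-\nu t$. Extend the solution to $t<n$ by $a_t=\max\{a_{t+1},D_t^+\}$.

Conversely, suppose a solution exists on $t\ge n$. Then $\nu\ge0$, and every tuple with $t_1\ge n$ satisfies
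$$-\nu(t_k+1)\le b_{t_k+1}\le2^k\Big(b_n-\sum_i2^{-i}e_{t_i}\Big).$$
So the numerator in (2.4) exceeds $\nu$ times the denominator by at most $|b_n|+\nu$. The denominator is at least $t_1$, and hence $\rho\le\nu$. ■

**Proof of Proposition 2.** Each ratio in (2.4) is at most $\sup_{t\ge n}D_t^+/t$, so $\rho\le\bar\rho$. Taking $k=1$ gives $\rho\ge\bar\rho/2$. In the monotone case, take $t_i=t+i-1$ and let $k\to\infty$. The supremum is then at least $D_t^+/(t+1)$ for all large $t$. ■

## Appendix B: Stalling Below the Critical Rate

Write $G_i(\vartheta)=g(\vartheta x_i)-g(\zeta x_i)$ and
$$\Phi_t(\vartheta)=\tfrac12\big(S_t(\vartheta)-S_t(\zeta)\big)=\sum_{i\le t}\big(\tfrac12G_i(\vartheta)^2-\tilde y_iG_i(\vartheta)\big).$$
Then
$$\Phi_t''(\vartheta)=\sum_{i\le t}x_i^2g'(\vartheta x_i)^2-\sum_{i\le t}x_i^2\big(\tilde y_i-G_i(\vartheta)\big)g''(\vartheta x_i).\tag{B.1}$$
We have $\Phi_t'(\zeta)=-N_t$ and $\Phi_t'(\hat\theta_{t+1})=0$. So there is a point $\vartheta_t$ between $\zeta$ and $\hat\theta_{t+1}$ with
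$$N_t=\Phi_t''(\vartheta_t)(\hat\theta_{t+1}-\zeta),\qquad s_{t+1}\Phi_t''(\vartheta_t)=g'(\zeta x_{t+1})\frac{\psi(\hat\theta_{t+1})}{\hat\theta_{t+1}-\zeta}.\tag{B.2}$$
With $N_0=0$, define
$$P_t=\sum_{i\le t}|N_i-N_{i-1}|,\qquad H_t=g'(\zeta x_1)^2x_1^2+g'(0)^2(J_t-x_1^2).$$

**Lemma 2** *If $P_t\le\delta$, then $s_{t+1}=(1+o(1))\,\psi'(\zeta)g'(0)/H_t$ as $\delta\to0$, uniformly over $t$ and over histories.*

**Proof.** We have $\sum_{i\le t}|x_i\tilde y_i|\le\delta/\tilde\ell$. So for $1\le i\le t$,
$$0\ge\Phi_i(\hat\theta_{i+1})\ge\tfrac12\tilde\ell^2x_1^2(\hat\theta_{i+1}-\zeta)^2-(\tilde L\delta/\tilde\ell)\,|\hat\theta_{i+1}-\zeta|.$$
Hence $\hat\theta_{i+1}-\zeta$ and $x_{i+1}$ are $O(\delta)$. At $\vartheta=\vartheta_t$, the first sum in (B.1) is $(1+o(1))H_t$. The second is $O(\delta+\delta J_t)$, which is $o(H_t)$ because $H_t\ge\tilde\ell^2J_t\ge\tilde\ell^2x_1^2$. Now apply (B.2). ■

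**Proof of Theorems 1(i) and 3(i).**

**Step 1: Choose the constants.** Take $s\in(0,\bar s)$, $\nu>\rho$ and $\gamma>0$ with $\nu+\gamma<\lambda(s)$. Let $\{a_t\}$ solve (2.5). By monotone convergence, there is $\eta>0$ such that
$$\xi_t=\log\big(|1+s\epsilon_t|+\eta(1+|\epsilon_t|)\big)$$
has mean less than $-\nu-\gamma$. By the strong law, there is $K$ such that, for every $n$, the event
$$E_n=\Big\{\sum_{i=n+1}^t(\xi_i+\nu+\gamma)\le K\ \text{ for all }t\ge n\Big\}$$
has probability at least $1/2$. This event is independent of $\mathcal F_n$.

Put $H=\psi'(\zeta)g'(0)/s$, so that $H>H_1$. By Lemma 2, the following hold for all small $u>0$:
$$P_t\le8u,\ \ H_t\le H+u\ \Longrightarrow\ s/2\le s_{t+1}\le2\bar s\ \text{ and }\ cN_t^2\le H_{t+1}-H_t\le CN_t^2,\tag{B.3}$$
$$P_t\le8u,\ \ H\le H_t\le H+u\ \Longrightarrow\ |s_{t+1}-s|\le\eta.\tag{B.4}$$
Here $c$ and $C$ do not depend on $u$. Fix such a $u$ with $10Cu\le1$. Then fix $b>0$ with $b\le u(1-e^{-\gamma})$ and $4\bar s^2b\tilde L/\tilde\ell\le\eta$.

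**Step 2: Reach the desired information level.** Note that $H_t$ is $\mathcal F_{t-1}$-measurable. Require that $N_1\in(u,2u)$, and that $|N_t-N_{t-1}|<2^{-t}u$ for each $t\ge2$ with $H_t<H$.

While these requirements hold, $u/2\le N_t\le P_t\le3u$. By (B.3), each increment of $H_t$ then lies in $[cu^2/4,\,9Cu^2]$. So the number of requirements is bounded, and each has positive conditional probability. Hence, for some deterministic $n\ge2$, with positive probability
$$P_{n-1}\le3u,\qquad H\le H_n\le H+9Cu^2.$$
Intersect this event with $\{|N_n|\le be^{-K-a_{n+1}}\}$ and with $E_n$. The result still has positive probability.

**Step 3: Remain trapped.** On this event we show by induction that, for $t\ge n$,
$$|N_t|\le b\exp\Big(-a_{t+1}-K+\sum_{i=n+1}^t(\xi_i+\nu)\Big)\le be^{-a_{t+1}-\gamma(t-n)}.\tag{B.5}$$
The second inequality is the definition of $E_n$, and the first holds at $t=n$.

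Suppose (B.5) holds through period $t-1$. Then $\sum_{i=n}^{t-1}|N_i|\le u$, so $P_{t-1}\le P_{n-1}+|N_{n-1}|+2u\le8u$. Successive applications of (B.3) give $H\le H_{t-1}\le H+10Cu^2\le H+u$. By (B.3), (B.4) and (2.2),
$$|s_t-s|\le\eta,\qquad|s_tw_t|\le\eta e^{D_t-a_t}.$$
Therefore
$$|m_t|\le e^{\xi_t+(D_t-a_t)^+}\le e^{\xi_t+\nu+a_t-a_{t+1}},$$
which proves (B.5) in period $t$. Thus $H_t$ stays bounded, and $J_\infty<\infty$. ■

## Appendix C: No Stalling At or Above the Critical Rate

**Localization.** Put $A_t=-\log|N_{t-1}|$ and $B_t=D_t-A_t$. Both are $\mathcal F_{t-1}$-measurable. Consider a recursion $N_t=m_tN_{t-1}$ on $t\ge t_0$, with $m_t=1+s_t(\epsilon_t+w_t)$ and a nonzero $\mathcal F_{t_0-1}$-measurable initial value. Call it *regular* if $s_t$ and $w_t$ are predictable and, for a constant $C_0\ge1$,
$$C_0^{-1}\le s_t\le C_0,\qquad C_0^{-1}e^{B_t}\le|w_t|\le C_0e^{B_t}.\tag{C.1}$$

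Given integers $t_0\ge2$ and $C_0\ge1$, follow (2.1) until (C.1) first fails at some $t\ge t_0$. From that period on, use $s_t=1$ and $w_t=e^{B_t}$. This produces a regular recursion. By (2.2), every path on which $s_t$ converges in $(0,\infty)$ coincides, from some $t_0$ on, with one of these countably many recursions. Almost sure statements about regular recursions therefore transfer to such paths.

Lemmas 3–6 concern a regular recursion. With $V_t=B_t^+-\log|m_t|$, we have
$$A_{t+1}=A_t-(D_t-A_t)^++V_t.\tag{C.2}$$

**Lemma 3 (one-step estimates)** *There are constants $C$, $C_1$ and $p(v)\in(0,1)$ such that, for all $v\ge0$ and $t\ge t_0$:*

(a) $\mathbb P\{V_t>v\mid\mathcal F_{t-1}\}\le Ce^{-v/2}$;

(b) $\mathbb P\{\log|m_t|\ge\max(v,\,B_t-C_1)\mid\mathcal F_{t-1}\}\ge p(v)$.

**Proof.** Write $m_t=s_t(\epsilon_t+b)$, where $b=w_t+1/s_t$. By (C.1), $1+|b|\ge ce^{B_t^+}$.

If $V_t>v$, then $|\epsilon_t+b|<r(1+|b|)$ with $r=Ce^{-v}$. The density is bounded, so this has conditional probability at most $Cr(1+|b|)$. When $r\le1/2$, it also forces $1+|\epsilon_t|>(1+|b|)/2$, which has probability at most $C/(1+|b|)$ by Markov's inequality. The geometric mean of the two bounds proves (a). The case $r>1/2$ is covered by enlarging $C$.

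For (b), require that $|\epsilon_t|\ge C_0e^v$ and $\epsilon_tb\ge0$. The conditional probability of this is at least $p(v)=\min_\pm\mathbb P\{\pm\epsilon_1\ge C_0e^v\}$. On this event $|m_t|\ge\max\{e^v,(1+|b|)/C_0\}$. ■

**Lemma 4 (the parameter is rarely felt)** *For each $K>0$, almost surely on $\{N_t\to0\}$, the set $\{t:B_t\ge-K\}$ has density zero.*

**Proof.** The recursion may be restarted at any later period. So it suffices to work on $\Omega_0=\{A_t\ge0\text{ for all }t\ge t_0\}$.

**Step 1: Identify periods from which escape is likely.** Fix an integer $M\ge1$. Call $t$ *$M$-exposed* if there are $k\ge1$ and $t<t_1<\cdots<t_k$ such that
$$2^k>A_t,\qquad t_j\le t+Mj,\qquad D_{t_j}\ge A_t-Mj\quad(1\le j\le k).$$
This property is $\mathcal F_{t-1}$-measurable, because $\{D_t\}$ is deterministic.

By Lemma 3, there is $v_0\ge0$ such that, for every $v\ge0$, the event
$$\{\log|m_t|\ge v\}\cap\{V_{t+i}\le v_0+i\text{ for all }i\ge1\}$$
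has conditional probability at least $p(v)/2$ given $\mathcal F_{t-1}$. Suppose that it occurs at an $M$-exposed $t$. Let $\gamma_0=A_t-A_{t+1}\ge v$ and $\gamma_j=A_t-A_{t_j+1}$. By (C.2),
$$A_t-A_{t_j}\ge\gamma_{j-1}-Mj(v_0+Mj),\qquad A_{t_j+1}\le2A_{t_j}-A_t+v_0+2Mj.$$
Hence $\gamma_j\ge2\gamma_{j-1}-C_2j^2$, where $C_2$ depends only on $M$ and $v_0$. Since $\sum_jj^22^{-j}=6$, the choice $v=6C_2+1$ gives $\gamma_k\ge2^k>A_t$. Thus $A_{t_k+1}<0$.

It follows that $\mathbb P\{\Omega_0\mid\mathcal F_{t-1}\}\le1-p(v)/2$ whenever $t$ is $M$-exposed. By Lévy's zero-one law, almost surely on $\Omega_0$, there are only finitely many $M$-exposed periods for each $M$.

**Step 2: Show that positive upper density creates exposed periods.** Let
$$Q_n=\#\{t_0<i\le n:B_i\ge-K\},\qquad W_n=\sum_{t_0<i\le n}|A_i-A_{i-1}|.$$
On $\Omega_0$ we have $W_n\le A_{t_0}+2\sum_{t_0\le i<n}V_i^+$. This is almost surely $O(n)$, by Lemma 3(a) and the martingale strong law.

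Fix such a path and suppose that $\limsup Q_n/n>0$. For small $\delta>0$, the sequence $X_n=Q_n-\delta(W_n+n)$ satisfies $X_n\ge\delta n$ for infinitely many $n$. For each such $n$, let $t$ be the last period in $[t_0,n]$ with $X_t\le\delta n/2$. Then $t+1\ge X_{t+1}>\delta n/2$, and $k:=Q_n-Q_t\ge\delta n/2$.

Let $t_1<\cdots<t_k$ be the periods in $(t,n]$ counted by $Q_n$. Since $X_{t_j}>X_t$,
$$(W_{t_j}-W_t)+(t_j-t)<j/\delta.$$
So $t_j\le t+j/\delta$ and $D_{t_j}\ge A_{t_j}-K\ge A_t-j/\delta-K$. Also $A_t=O(n)<2^k$ for large $n$. For any integer $M\ge K+1/\delta$, there are thus infinitely many $M$-exposed periods. By Step 1, such paths form a null set. ■

**Lemma 5 (the contraction rate bounds the drift rate)** *Almost surely on the event that $N_t\to0$ and $s_t$ has a limit $s_\infty$, we have $\rho(\boldsymbol\theta)\le\lambda(s_\infty)$.*

**Proof.** Let $\lambda(s,w)=-\mathbb E\log|1+s(\epsilon_1+w)|$. The density is bounded and $\epsilon_1$ is integrable. So these logarithms are bounded in $L^2$ on compact subsets of $(0,\infty)\times\mathbb R$, and $\lambda(s,w)$ is continuous.

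Fix $K>0$. Let $V_t'=V_t$ if $B_t<-K$, and $V_t'=V_t^+$ otherwise. The conditional second moments of $V_t'$ are bounded. When $B_t<-K$, its conditional mean is $\lambda(s_t,w_t)$, with $|w_t|\le C_0e^{-K}$. Since $V_t\le V_t'$, Lemma 4 and the martingale strong law give
$$\limsup_n\frac1n\sum_{t=t_0}^nV_t\le\sup_{|w|\le C_0e^{-K}}\lambda(s_\infty,w).$$
Letting $K\to\infty$ along the integers bounds the left side by $\lambda(s_\infty)$.

Fix such a path and any $\nu>\lambda(s_\infty)$. For a large constant $b$, the sequence
$$a_t=A_t+b+\sum_{i=t_0}^{t-1}(\nu-V_i)$$
satisfies $a_t\ge A_t$ for all $t\ge t_0$, and so it is eventually nonnegative. By (C.2),
$$a_{t+1}=a_t+\nu-(D_t-A_t)^+\le a_t+\nu-(D_t-a_t)^+.$$
Lemma 1 gives $\rho\le\nu$. ■

**Proof of Theorem 1(ii).** By (4.1) and Lemma 5, $\rho\le\lambda(s_\infty)\le\lambda^*$ almost surely on $\{J_\infty<\infty\}$. If $\rho>\lambda^*$, this event is null. ■

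The critical case needs a lower bound on the chance of a large upward excursion, valid in every environment.

**Lemma 6 (upward excursions)** *There are an integer $n$ and a constant $\Gamma\ge3$ with the following property. For all $t\ge t_0$, all integers $k\ge0$, and all $\mathcal F_{t-1}$-measurable $z\in[1/\Gamma,2^k]$,*
$$\mathbb P\Big\{\max_{0\le r\le nk}|N_{t-1+r}|\ge z|N_{t-1}|\ \Big|\ \mathcal F_{t-1}\Big\}\ge\frac1{\Gamma z}.$$

**Proof.** Let $Y_r=|N_{t-1+r}/N_{t-1}|$. We first find $n$ and $\Gamma$, independent of $t$, and a stopping time $\tau\le n$ of $\{\mathcal F_{t-1+r}\}_{r\ge0}$ such that
$$\mathbb E[Y_\tau\wedge\Gamma\mid\mathcal F_{t-1}]\ge3.\tag{C.3}$$

**Step 1: Mark the periods in which the parameter could be felt.** Mean zero and full support imply $\mathbb E|1+s\epsilon_1|>1$ for $s>0$. By monotone convergence and compactness, there are $K\ge1$ and $q>1$ such that
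$$\mathbb E\big[|1+s(\epsilon_1+w)|\wedge K\big]\ge q\qquad\text{for }s\in[C_0^{-1},C_0],\ |w|\le C_0e^{-K}.$$
Put $q_r=\mathbb E[|m_{t+r}|\wedge K\mid\mathcal F_{t+r-1}]$. Then $q_r\ge q$ if $B_{t+r}<-K$. In all cases $q_r\ge p:=p(0)$, by Lemma 3(b).

Let $\beta=K/p$, and choose $\delta\in(0,1)$ with $q^{1-\delta}p^\delta>1$. Call $r\in\{0,\ldots,n-1\}$ *marked* if
$$D_{t+r}-A_t+\log(3\beta^r)\ge-K.$$
The marks are $\mathcal F_{t-1}$-measurable, and $B_{t+r}=D_{t+r}-A_t+\log Y_r$.

**Step 2: Prove (C.3).**

*Case 1: At most $\delta n$ indices are marked.* The process $Z_r=\prod_{i<r}(|m_{t+i}|\wedge K)/q_i$ is a martingale with $Z_0=1$. It satisfies $Z_r\le\beta^r$ and $Y_r\ge Z_r\prod_{i<r}q_i$. Let $\tau$ be the first $r\le n$ with $Y_r\ge3\beta^r$, or $n$ if there is none.

If there is such an $r$, then $Y_\tau\ge3Z_\tau$. If there is none, every unmarked $r$ has $B_{t+r}<-K$. Then $Y_n\ge(q^{1-\delta}p^\delta)^nZ_n\ge3Z_n$, provided $n$ is large. In both situations $Y_\tau\wedge3\beta^n\ge3Z_\tau$. Optional stopping gives (C.3) for $\Gamma\ge3\beta^n$.

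*Case 2: More than $\delta n$ indices are marked.* Take $\tau=n$ and $v=1+\log\beta$. With conditional probability at least $p(v)^n$, the event in Lemma 3(b) occurs in each of the periods $t,\ldots,t+n-1$.

Then $Y_r\ge e^r\beta^r$, so each marked $r$ has $\log|m_{t+r}|\ge r-K-\log3-C_1$. The other logarithms are nonnegative. The marked indices are distinct, so for large $n$,
$$\log Y_n\ge\delta^2n^2/2-Cn\ge\delta^2n^2/3.$$
Also $p(v)^ne^{\delta^2n^2/3}\ge3$ for large $n$. Thus (C.3) holds in both cases with $\Gamma=\max\{3\beta^n,e^{\delta^2n^2/3}\}$.

**Step 3: Iterate.** By (C.3), $\mathbb E[(Y_\tau\wedge\Gamma)\mathbb I\{Y_\tau\ge2\}\mid\mathcal F_{t-1}]\ge1$. We induct on $k$. The claim is trivial where $z\le1$, which covers $k=0$.

Where $z>1$ and $Y_\tau\ge2$, the number $z'=z/(Y_\tau\wedge\Gamma)$ lies in $[1/\Gamma,2^{k-1}]$. Apply the induction hypothesis to $z'$ in period $t+\tau$, separately for each value of $\tau$. The probability in the lemma is then at least
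$$\mathbb E\Big[\frac{Y_\tau\wedge\Gamma}{\Gamma z}\,\mathbb I\{Y_\tau\ge2\}\ \Big|\ \mathcal F_{t-1}\Big]\ge\frac1{\Gamma z}.\qquad■$$

**Proof of Theorem 1(iii).** By (4.1) and Lemma 5, almost surely on $\{J_\infty<\infty\}$ the point $\psi'(\zeta)/J_\infty$ attains the supremum in (2.3). So $J_\infty$ lies in a fixed countable set. It suffices to show that $\mathbb P\{J_\infty=j\}=0$ for each finite $j$.

Fix one of the localized recursions, and define $x_t=s_tN_{t-1}$ along it for $t\ge t_0$. This is the true control as long as the two recursions agree. Let
$$R_t=j-J_{t_0-1}-\sum_{t_0\le i<t}x_i^2,\qquad T=\inf\{t\ge t_0:R_{t+1}\le0\}.$$
The event $\{t<T\}$ belongs to $\mathcal F_{t-1}$. On it, $z_t=x_t^2/R_t$ lies in $(0,1)$, and $R_{t+1}=(1-z_t)R_t$.

Choose an integer $k_0$ with $2^{k_0}\ge C_0^2$. Suppose that $t<T$ and $z_t>4^{-k}$. If $|N_{t-1+r}|\ge2^{k+k_0}|N_{t-1}|$, then $x_{t+r}^2\ge4^kx_t^2>R_t$, so $T\le t+r$. Lemma 6 therefore gives
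$$\frac{2^{-k-k_0}}{\Gamma}\sum_{t\ge t_0}\mathbb P\{t<T,\ z_t>4^{-k}\}\le\sum_{t\ge t_0}\mathbb P\{t<T\le t+n(k+k_0)\}\le n(k+k_0).$$
Since $z_t\le\sum_{k\ge1}4^{1-k}\mathbb I\{z_t>4^{-k}\}$,
$$\mathbb E\sum_{t_0\le t<T}z_t\le C\sum_{k\ge1}(k+k_0)2^{-k}<\infty.$$
Hence $R_\infty=R_{t_0}\prod_t(1-z_t)>0$ almost surely on $\{T=\infty\}$. A path that agrees with the localized recursion and has $J_\infty=j$ has $T=\infty$ and $R_\infty=0$. Such paths form a null set. ■

**Proof of Theorem 3(ii).** Work on $\{J_\infty<\infty\}$, and let constants depend on the path. Put $U_t=1+\sum_{i\le t}x_i^2|\tilde y_i|$. The controls and estimates are bounded, so (B.1) and (B.2) give $|N_t|\le CU_t|x_{t+1}|$. Thus, for $t\ge2$,
$$U_t-U_{t-1}\le|x_t|\,(|N_t|+|N_{t-1}|)/\tilde\ell\le C(x_t^2+x_{t+1}^2)U_t.$$
The coefficients are summable, so $U_\infty<\infty$ and $N_t\to0$.

The series (B.1) then converges uniformly near $\zeta$. So $\Phi_t''(\vartheta_t)$ and $\Phi_t''(\hat\theta_{t+1})$ have a common finite limit $h$. We have $h\ge0$, because $\hat\theta_{t+1}$ minimizes $\Phi_t$.

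If $h>0$, then $s_t\to\psi'(\zeta)g'(0)/h$ by (B.2). Lemma 5 gives $\rho\le\lambda^{**}$ almost surely on this event, so the event is null.

If $h=0$, then $|s_t|\to\infty$. Because the density is bounded, $\mathbb P\{|m_t|\le z\mid\mathcal F_{t-1}\}\le C'z/|s_t|$ for a deterministic $C'$. So the variables $\min\{\log|m_t|,1\}\,\mathbb I\{|s_t|\ge1\}$ have bounded conditional second moments, and their conditional means tend to $1$ on this event. The martingale strong law gives $\sum_t\log|m_t|=\infty$, which contradicts $N_t\to0$. This event is also null. ■

## Appendix D: Proofs of the Remaining Results in §4

We use the elementary identity
$$\frac12\log\frac{a^2+z^2}{a^2+1}=\int_0^\infty e^{-a\xi}(\cos\xi-\cos z\xi)\frac{d\xi}{\xi},\qquad a>0.\tag{D.1}$$
The integrand is at most $(1+|z|)e^{-a\xi}$ in absolute value. So for an integrable random $z$, expectations may be taken under the integral.

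**Proof of Theorem 2(i).** Let $k(z)=\log|1+z|-z$, so that $\lambda(s)=-\mathbb Ek(s\epsilon_1)$. We claim that
$$\int_0^{\bar s}k(sz)\,s^{-5/2}ds<0\qquad\text{for every }z\ne0.\tag{D.2}$$
For $z>0$, the integrand is negative. For $z<0$, the integral equals $|z|^{3/2}F(\bar s|z|)$, where
$$F(v)=\int_0^vk(-y)y^{-5/2}dy=\tfrac23\Big[(1-v^{-3/2})\log|1-v|-2\log(1+\sqrt v)-v^{-1/2}\Big].$$
The closed form is verified by differentiation. It is continuous at $v=1$ and tends to zero at both $0$ and $\infty$.

The function $k(-y)$ is negative on $(0,1)$ and increases from $-\infty$ to $\infty$ on $(1,\infty)$. So $F$ first decreases strictly and then increases strictly. Hence $F<0$, which proves (D.2).

The positive part of the integrand in (D.2) has integral at most $C|z|^{3/2}$. The moment assumption therefore allows us to take expectations and exchange the integrals. This gives $\int_0^{\bar s}\lambda(s)s^{-5/2}ds\in(0,\infty]$, so $\lambda^*>0$. The last assertion follows from Theorem 1(i) and Proposition 2. ■

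**Proof of Theorem 2(ii).** This stable law has mean zero, a bounded density with support $\mathbb R$, and $\mathbb P\{|\epsilon_1|>z\}\sim cz^{-3/2}$ (Samorodnitsky and Taqqu 1994, chap. 1).

**Step 1: Exclude stalling.** By (D.1),
$$\mathbb E\,\frac12\log\frac{a^2+(1+s\epsilon_1)^2}{a^2+1}=\operatorname{Re}\int_0^\infty e^{(i-a)\xi}\big(1-e^{(is\xi)^{3/2}}\big)\frac{d\xi}{\xi}.$$
For $0\le\arg\xi\le\pi/2$, the argument of $(is\xi)^{3/2}$ lies in $[3\pi/4,3\pi/2]$, so its real part is nonpositive. The integrand is analytic inside this quadrant and continuous on its closure. It is $O(|\xi|^{1/2})$ at zero and decays exponentially at infinity. We may therefore rotate the contour to $\xi=ir$. Letting $a\downarrow0$ then gives
$$-\lambda(s)=\int_0^\infty e^{-r}\big(1-\cos\big((sr)^{3/2}\big)\big)\frac{dr}r>0\qquad\text{for all }s>0.$$
Since $\rho\ge0$, (4.1) and Lemma 5 imply that $J_\infty=\infty$ almost surely.

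**Step 2: Exclude convergence to $\zeta$.** With $c_t=x_t/J_t$, we have
$$\hat\theta_{t+1}-\hat\theta_t=c_t\big(\epsilon_t+(\theta_t-\hat\theta_t)x_t\big).$$
Treating $|b|\le z$ and $|b|>z$ separately shows that $\inf_b\mathbb P\{|\epsilon_1+b|>z\}\ge c\min\{1,z^{-3/2}\}$. By the conditional Borel–Cantelli lemma, $\sum_t|c_t|^{3/2}<\infty$ almost surely on $\{\hat\theta_t\to\zeta\}$.

Let $X_t=c_t\epsilon_t\,\mathbb I\{|c_t\epsilon_t|\le1\}$. Given $\mathcal F_{t-1}$, the tail bound and mean zero make each of the following at most $C|c_t|^{3/2}$: the probability that $X_t\ne c_t\epsilon_t$, the absolute value of the mean of $X_t$, and the variance of $X_t$. So $\sum_tc_t\epsilon_t$ converges almost surely on $\{\hat\theta_t\to\zeta\}$. By Kronecker's lemma, the second term in
$$\hat\theta_{t+1}=J_t^{-1}\sum_{i\le t}\theta_ix_i^2+J_t^{-1}\sum_{i\le t}x_i\epsilon_i\tag{D.3}$$
then tends to zero. For one-sided $\boldsymbol\theta$, the first term is eventually bounded away from $\zeta$, because $J_\infty=\infty$. So the event is null. ■

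**Proof of Corollary 1.** Let $F(\mu)=\mathbb E\log|\mu+Z|$. By (D.1),
$$F(\mu)-F(0)=\int_0^\infty e^{-\xi^2/2}(1-\cos\mu\xi)\frac{d\xi}{\xi}.$$
Therefore
$$F'(\mu)=\int_0^\infty e^{-\xi^2/2}\sin\mu\xi\,d\xi=e^{-\mu^2/2}\int_0^\mu e^{z^2/2}dz,$$
since both expressions solve $y'=1-\mu y$ with $y(0)=0$.

With $\mu=1/(\sigma s)$, we have $\lambda(s)=\log\mu-F(\mu)$. Its derivative in $\mu$ has the sign of $e^{\mu^2/2}/\mu-\int_0^\mu e^{z^2/2}dz$. This function has derivative $-e^{\mu^2/2}/\mu^2$, so it decreases strictly from $+\infty$ to $-\infty$.

Thus $\lambda(s)$ increases strictly up to $s=1/(\sigma\mu_0)$ and decreases strictly afterwards. This gives the formula for $\lambda^*$ and shows that there is at most one maximizer. Now apply Theorem 1, Theorem 2(i) and Proposition 1. ■

**Proof of Corollary 2.** If $\mathbb P\{J_\infty<\infty\}>0$, learning is incomplete. On that event $\Delta_t\not\to0$, since otherwise $\theta_t\to\zeta$.

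Now suppose that $J_\infty=\infty$ almost surely. Then $\rho\ge\lambda^*>0$, by Theorems 1(i) and 2(i). Let $T_t=1+\max_{i\le t}|\theta_i|$. By (D.3) and the martingale strong law, almost surely $|\hat\theta_{t+1}|\le T_t$ for large $t$.

If such a path has $\limsup\Delta_t<\varepsilon<1$, then eventually $T_{t+1}\le1+T_t/(1-\varepsilon)$. By Proposition 2, $\lambda^*\le\rho\le\bar\rho\le-\log(1-\varepsilon)$. Hence $\varepsilon\ge1-e^{-\lambda^*}$. ■
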